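# Statistical Inference for Global Minimum Variance Portfolios with as Many Assets as Observations, or More

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The known central limit theorems for the variance, the mean and the Sharpe ratio of the global minimum variance portfolio require the ratio of dimension $d$ to sample size $n$ to tend to a limit $c<1$. We construct estimators whose studentized errors are asymptotically standard normal for every $c\in(0,\infty)$. Normality of the returns is replaced by independent components with slightly more than four moments, and the covariance matrix is assumed to have condition number at most $\kappa$ on zero-investment positions. For $d=n$, the usual variance factor $1/(1-c)$ is replaced by a factor whose worst-case value is $\mathrm{AGM}(\kappa,\kappa-1)\log n/\pi$, where AGM is the arithmetic-geometric mean. We prove that no estimator improves on this constant.

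*Key words:* asymptotic efficiency, general asymptotics, minimum variance portfolio, Sharpe ratio, singular sample covariance matrix

## 1. Introduction

The global minimum variance portfolio (MP) is the vertex of the efficient frontier of Markowitz (1952). Its risk and its expected return have to be inferred from data, and the sample estimators are distorted when the number of assets is comparable to the sample size (Bai *et al.* (2009), El Karoui (2010)).

For normal returns and $d/n\to c\in(0,1)$, Glombek (2014) proves central limit theorems for the sample variance, mean and Sharpe ratio of the MP. After bias correction, all three asymptotic variances contain the factor $1/(1-c)$. That paper excludes $c=1$, and it names non-normal returns and a feasible Sharpe ratio test as open problems. Bodnar *et al.* (2022) provide joint distributions and feasible confidence regions under normality for $c<1$. Related work treats tests for the weights (Bodnar *et al.* (2019)) and consistent estimation of the frontier (Bodnar *et al.* (2024)).

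Less is known once the sample covariance matrix is singular. Hong *et al.* (2026) estimate quadratic forms in the precision matrix consistently for all $c$ when the spectrum is bounded. In the related regression problem, Kong & Valiant (2018) estimate the residual variance from $o(d)$ observations, and Lu (2026) studies minimax rates for linear functionals in proportional dimension. The asymptotically normal estimators of Chen *et al.* (2024) need a known covariance matrix when $d>n$. We know of no limit law for the characteristics of the MP when $c\ge1$ and the covariance matrix is unknown and unstructured.

This paper makes three contributions.

1. We prove studentized central limit theorems for all three characteristics, for every $c\in(0,\infty)$ and without normality (theorem 4).
2. We compute the variance throughout the transition from $c<1$ to $c=1$. At $c=1$, it depends neither on skewness nor on kurtosis (theorem 5).
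3. We show that the worst-case variance at $c=1$ is the minimax variance, including its constant (theorem 6).

For $c>1$, the contribution is the limit law. No novelty is claimed for the polynomial rate of convergence.

Several ingredients come from earlier work. Approximating the inverse by a polynomial that can be estimated without bias is the idea of Kong & Valiant (2018); see also Robins *et al.* (2008). Our polynomials are derived from Zolotarev's rational functions (Akhiezer (1990)). The statistics are U-statistics (Hoeffding (1948)), equipped with the usual unbiased variance estimator (Wang & Lindsay (2014)). Their moments are found by counting long paths, in the spirit of Sinai & Soshnikov (1998).

Section 2 contains the assumptions and two tools, and section 3 the main results. Section 4 evaluates the constants, and section 5 concludes. The longer proofs are in Appendix A.

## 2. Preliminaries

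### 2.1. Definitions and assumptions

Let the vector $R$ of excess returns have mean $\mu\in\mathbb R^d$ and positive definite covariance matrix $\Sigma$. The quantities of interest are
$$\sigma^2_{\rm MP}=\frac1{\mathbb 1^t\Sigma^{-1}\mathbb 1},\qquad \mu_{\rm MP}=\frac{\mathbb 1^t\Sigma^{-1}\mu}{\mathbb 1^t\Sigma^{-1}\mathbb 1},\qquad SR_{\rm MP}=\frac{\mu_{\rm MP}}{\sigma_{\rm MP}} .$$
We also write $SR_{\rm TP}^2=\mu^t\Sigma^{-1}\mu$ for the squared Sharpe ratio of the tangency portfolio, and $\sigma^2_{\rm EW}=\mathbb 1^t\Sigma\mathbb 1/d^2$ for the variance of the equally weighted portfolio.

**Assumptions.**

1. We observe $R_i=\mu+\Lambda Z_i$, $i=1,\dots,n$, where $\Lambda$ is a square matrix with $\Lambda\Lambda^t=\Sigma$. The $Z_i$ are i.i.d. and have independent components with mean $0$, variance $1$ and $\mathbb E|Z_{ij}|^{k_0}\le K_0$ for some $k_0>4$.
2. We have $c_n:=(d-1)/n\to c\in(0,\infty)$.
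3. There are known constants $0<\lambda_-<\lambda_+$ such that $\lambda_-\le w^t\Sigma w\le\lambda_+$ for all unit vectors $w$ with $w^t\mathbb 1=0$.
4. For some constant $K>1$, we have $\sigma^2_{\rm EW}\le K\sigma^2_{\rm MP}$ and $SR_{\rm TP}\le K$.

Within these bounds, the distribution may vary arbitrarily with $n$. Both well-conditioned matrices and equicorrelation matrices are admitted, so $\sigma^2_{\rm MP}$ may or may not tend to zero. Glombek (2014) does not need assumption 3. For large $c$, however, some restriction on $\Sigma$ is necessary even for consistency (Kong & Valiant (2018)). We put $\kappa=\lambda_+/\lambda_-$ and $\delta=1-1/\kappa$.

Let the columns of $Q$ be an orthonormal basis of $\mathbb 1^\perp$, and set $y=\mathbb 1^tR/d$ and $x=\lambda_+^{-1/2}Q^tR$. Every portfolio return has the form $y-b^tx$. Hence, as in Kempf & Memmel (2006),
$$y=\mu_{\rm MP}+\beta^tx+\sigma_{\rm MP}\,\varepsilon,$$
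where $\varepsilon$ is standardized and uncorrelated with $x$. With $\nu=\mathbb Ex$, $\Omega=\mathbb Cov(x)$ and $A=I-\Omega$, we have
$$0\le A\le\delta I,\qquad \sigma^2_{\rm EW}=\sigma^2_{\rm MP}+\beta^t\Omega\beta,\qquad SR^2_{\rm TP}=SR^2_{\rm MP}+\nu^t\Omega^{-1}\nu. \tag{1}$$

Throughout, $\ell=\log n$ and $L=\lceil\ell^2\rceil$. The letter $C$ denotes constants that do not depend on $n$. We write $a\prec b$ if $a\le\ell^Cb$ for large $n$. A sequence is *negligible* if it is $O(\ell^{-k})$ for every $k$.

### 2.2. Basic facts

Let $\Phi$ be a polynomial in $(\mu,\Sigma)$, written as a polynomial in the entries of $\mathbb ER$ and $\mathbb ERR^t$. In each monomial, replace the factors by the corresponding entries of $R_i$ or $R_iR_i^t$, using distinct observations, and average over all choices. The result is the unbiased U-statistic $\mathbb U[\Phi]$.

By multilinearity, $\mathbb U$ commutes with affine changes of these variables. We may therefore evaluate $\Phi$ at
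$$\mu+\Lambda e,\qquad \Lambda(I+E-ee^t)\Lambda^t \tag{2}$$
and regard it as a polynomial in a vector $e$ and a symmetric matrix $E$. Then $\mathbb U$ substitutes $Z_i$ for $e$ and $Z_iZ_i^t-I$ for $E$.

A *chain* of order $j\ge2$ is a product $H_1M_1H_2\cdots M_{j-1}H_j$ with *nodes*
$$H_1\in\{e^t,\ \xi^tE\},\qquad H_2=\dots=H_{j-1}=E,\qquad H_j\in\{e,\ E\xi'\}.$$
A chain of order one is $\xi^te$ or $\xi^tE\xi'$. The vectors $\xi,\xi'$ and the *links* $M_l$ are deterministic, may be complex, and satisfy
$$\|\xi\|,\|\xi'\|\le1,\qquad \|M_l\|\prec1,\qquad \|M_l\|_F^2\le n.$$
We say that a real polynomial $\Phi$ has *size* $\tau$ if $\Phi-\Phi(0,0)$ is an integral of products of chains, each product of total order $\prec1$, against a complex measure whose variation on products of $q$ chains is at most $\tau\ell^{Cq}$.

**Proposition 1.** *Under assumptions 1 and 2, let $\Phi$ and $\Phi'$ have size $\tau$.*

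(i) *We have $\mathbb Var\,\mathbb U[\Phi]\prec\tau^2/n$.*

(ii) *The sequence $n\tau^{-2}\,\mathbb E\big|\mathbb U[\Phi]\mathbb U[\Phi']-\mathbb U[\Phi\Phi']-\mathbb Cov(\mathbb U[\Phi],\mathbb U[\Phi'])\big|$ is negligible.*

(iii) *If $\tau^2/n\prec\mathbb Var\,\mathbb U[\Phi]$, then the standardized $\mathbb U[\Phi]$ converges weakly to $N(0,1)$.*

*Proof.* See the Appendix. □

The second tool is a form of Zolotarev's function. For $r\in(0,1)$, let $I_0=\int_0^r\{s(r-s)(1-rs)\}^{-1/2}ds$ and
$$\psi(z)=\exp\Big(\frac{\pi}{I_0}\int_1^z\frac{ds}{\sqrt{s(s-r)(1-rs)}}\Big),\qquad \vartheta(\zeta)=\frac\pi{I_0}\int_\zeta^r\frac{ds}{\sqrt{s(r-s)(1-rs)}} .$$
Put $\psi_0=\psi(r)\in(0,1)$. Define $\zeta_j\in(0,r)$ by $\vartheta(\zeta_j)=(2j-1)\pi/(2m)$, and set
$$B_m(z)=\prod_{j=1}^m\frac{z-\zeta_j}{1-\zeta_jz},\qquad m_0=\Big\lceil\frac{\ell}{2\log(1/\psi_0)}\Big\rceil,\qquad \alpha(r)=\frac{\mathrm{AGM}(1,r)}{\pi(1-r)} .$$

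**Proposition 2.** *The following statements hold for large $m$, uniformly for $r$ in compact subsets of $(0,1)$.*

(i) *We have $|\psi|=\psi_0$ on $[0,r]$ and $\psi_0\le|\psi|<1$ in the open unit disc. On the closed disc, $\frac12(|\psi|^m-\psi_0^m)\le|B_m|\le3|\psi|^m$.*

(ii) *We have $|B_m'(\zeta_j)|\ge m\psi_0^m/C$.*

(iii) *For real $z\le1$ with $z-r$ bounded below by a positive constant, $\log B_m(z)=m\log\psi(z)+O(1-z)$.*

(iv) *If $m\sim m_0$ and $z\to1$ along the real axis, then $\log B_m(z)\sim\alpha(r)\,\ell\log z$ and $B_m'(1)\sim\alpha(r)\ell$.*

*Proof.* See the Appendix. □

## 3. Inference under $(n,d)$-asymptotics

### 3.1. The estimators

Let $\rho=\max(1,\sqrt{c_n})$ and $r=\delta/\rho$. Let $p_m$ be the Taylor polynomial of degree $L$ of
$$\frac{1-B_m(z/\rho)/B_m(1/\rho)}{1-z}, \tag{3}$$
and put $P_m(z)=1-(1-z)p_m(z)$. For $m=O(\ell)$, the function (3) is $n^{O(1)}$ on $|z|=\rho r^{-1/2}$. The truncation error on $|z|\le\rho$ is therefore smaller than any power of $n$, and we suppress it below.

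By proposition 2,
$$\max_{[0,\delta]}|P_m|\le4\Delta_m,\qquad \Delta_m:=\frac{\psi_0^m}{B_m(1/\rho)}\asymp\Big(\frac{\psi_0}{\psi(1/\rho)}\Big)^m. \tag{4}$$
Thus $\Delta_m$ decays geometrically, and $\Delta_{m_0}^2\asymp n^{\gamma_n-1}$ with $\gamma_n=\log\psi(1/\rho)/\log\psi_0$. The exponent $\gamma_n$ is bounded away from one and vanishes when $c_n\le1$.

With $\sigma_{xy}=\mathbb Cov(x,y)$, consider the following polynomials in $(\mu,\Sigma)$:
$$\Phi_{m,1}=\mathbb Var(y)-\sigma_{xy}^t\,p_m(A)\,\sigma_{xy},\qquad \Phi_{m,2}=\mathbb Ey-\nu^tp_m(A)\,\sigma_{xy}.$$
Let $\Gamma_m$ be the covariance matrix of $(\mathbb U[\Phi_{m,1}],\mathbb U[\Phi_{m,2}])$. Its unbiased estimator is
$$\widehat\Gamma_m=\big(\mathbb U[\Phi_{m,k}]\,\mathbb U[\Phi_{m,l}]-\mathbb U[\Phi_{m,k}\Phi_{m,l}]\big)_{k,l=1,2}.$$
Let $\omega_m$ be the smallest eigenvalue of $N\Gamma_mN$, where $N=\mathrm{diag}(\sigma_{\rm EW}^{-2},\sigma_{\rm EW}^{-1})$. Define $\hat\omega_m$ in the same way from $\widehat\Gamma_m$ and the sample variance of $y$.

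We increase $m$ until the standard error dominates the bias. Draw $u$ uniformly from $[1,2]$, independently of the data, and put
$$\hat m=\min\{m\in[m_0,L]:\hat\omega_m\ge u\,\ell\,\Delta_m^2\}.$$
The random factor makes near-ties at the threshold improbable. The estimators are
$$\tilde\sigma^2_{\rm MP}=\mathbb U[\Phi_{\hat m,1}],\qquad\tilde\mu_{\rm MP}=\mathbb U[\Phi_{\hat m,2}],\qquad\widetilde{SR}_{\rm MP}=\tilde\mu_{\rm MP}/\tilde\sigma_{\rm MP}.$$
Their squared standard errors are $\hat s^2=g^t\widehat\Gamma_{\hat m}g$, where $g$ equals $(1,0)^t$, $(0,1)^t$ and $(-\tilde\mu_{\rm MP}/(2\tilde\sigma^3_{\rm MP}),1/\tilde\sigma_{\rm MP})^t$, respectively. On the event that one of these quantities is undefined, it may be set arbitrarily. We will see that this event has vanishing probability.

**Proposition 3.** *Under assumptions 1–4, there are numbers $\tau_m$ with the following properties, uniformly in $m_0\le m\le C\ell$.*

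(i) *The polynomials $\Phi_{m,1}/\sigma^2_{\rm EW}$ and $\Phi_{m,2}/\sigma_{\rm EW}$ have size $\tau_m$. At the true parameter, they differ from $\sigma^2_{\rm MP}/\sigma^2_{\rm EW}$ and $\mu_{\rm MP}/\sigma_{\rm EW}$ by $O(\Delta_m)$.*

(ii) *We have $\omega_m\ge1/(Cn)$ and $\tau_m^2/n\prec\omega_m$.*

(iii) *We have $\tau_{m_0}\prec n^{\gamma_n/2}$, and $\tau_m\prec\tau_{m-1}$ for $m>m_0$.*

*Proof.* See the Appendix. □

### 3.2. Inference for the variance, the mean and the Sharpe ratio

**Theorem 4.** *Let assumptions 1–4 hold, with any $c\in(0,\infty)$. Let $\theta$ be one of $\sigma^2_{\rm MP}$, $\mu_{\rm MP}$ and $SR_{\rm MP}$, with estimator $\tilde\theta$ and standard error $\hat s$. Then*
$$\frac{\tilde\theta-\theta}{\hat s}\Longrightarrow N(0,1).$$
*Measured in units of $\sigma^2_{\rm MP}$, $\sigma_{\rm MP}$ and $1$, respectively, $\hat s=O_P(\ell^Cn^{-(1-\gamma_n)/2})$.*

*Proof.* Define $m^*$ like $\hat m$, with $\omega_m$ in place of $\hat\omega_m$. By (4) and proposition 3(ii), $m^*\le C\ell$. Propositions 1(i) and 3 give $\|N\Gamma_mN\|\prec\omega_m$, and the sample variance of $y$ has relative error $O_P(n^{-1/2})$.

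Now apply proposition 1(ii), Markov's inequality and a union bound. With probability tending to one, the estimate of $N\Gamma_mN$ is within $\ell^{-2}\omega_m$ of it for all $m_0\le m\le C\ell$. On this event, $\hat m=m^*$ unless $u$ falls into one of $C\ell$ intervals of length $O(\ell^{-2})$. So $P(\hat m=m^*)\to1$. We condition on $u$, which makes $m^*$ deterministic.

If $m^*=m_0$, then $\tau^2_{m^*}/n\prec n^{\gamma_n-1}$ by proposition 3(iii). Otherwise,
$$\tau_{m^*}^2/n\prec\tau^2_{m^*-1}/n\prec\omega_{m^*-1}\prec\Delta^2_{m_0}.$$
In both cases, $\|N\Gamma_{m^*}N\|\prec n^{\gamma_n-1}$, which gives the rate.

By proposition 1(iii), every deterministic non-zero linear combination of the two U-statistics is asymptotically normal after standardization. Because $\omega_{m^*}\ge\ell\Delta_{m^*}^2$, its bias is $O(\ell^{-1/2})$ times its standard deviation. This settles the variance and the mean.

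For the Sharpe ratio, we linearize. The normalized errors are polynomially small and the condition number of $N\Gamma_{m^*}N$ is $\prec1$. Hence the quadratic remainder and the estimation of $g$ have no effect on the limit. □

In particular, the usual Wald intervals have asymptotically exact coverage. The coverage is uniform over the class, since the theorem holds along every sequence of distributions in it.

### 3.3. The transition at $c=1$

Define
$$V_\theta=2\sigma_{\rm MP}^4,\qquad V_\theta=\sigma^2_{\rm MP}\big(1+SR^2_{\rm TP}-SR^2_{\rm MP}\big),\qquad V_\theta=1+SR^2_{\rm TP}-\tfrac12SR_{\rm MP}^2$$
for the variance, the mean and the Sharpe ratio, respectively. Further, let
$$\alpha=\alpha(\delta)=\frac{\mathrm{AGM}(\kappa,\kappa-1)}{\pi},\qquad h_n=\frac{\operatorname{tr}\Omega^{-1}}{d-1}\in[1,\kappa],\qquad v_n(h)=\sum_{0\le j\le\alpha\ell/h}c_n^{\,j}.$$

**Theorem 5.** *Let assumptions 1–4 hold, and let $\limsup(c_n-1)\ell<\infty$. Suppose that $c=1$ or that the returns are normal. Then $n\hat s^2/(V_\theta v_n(h_n))\to1$ in probability, and*
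$$\sqrt{\frac{n}{V_\theta\,v_n(h_n)}}\;(\tilde\theta-\theta)\Longrightarrow N(0,1).$$

*Proof.* See the Appendix. □

For $c<1$, we have $v_n(h_n)\to1/(1-c)$. This recovers the variances of the bias-corrected estimators in theorems 5, 8 and 13 of Glombek (2014). As $c_n$ approaches one, the geometric series is cut off after $\alpha\ell/h_n$ terms. For example, if $d=n$ and $h_n$ and both Sharpe ratios converge, then
$$\sqrt{\frac n{\log n}}\big(\widetilde{SR}_{\rm MP}-SR_{\rm MP}\big)\Longrightarrow N\Big(0,\ \frac{\mathrm{AGM}(\kappa,\kappa-1)}{\pi h}\big(1+SR_{\rm TP}^2-\tfrac12SR^2_{\rm MP}\big)\Big),$$
where the limits are inserted on the right.

### 3.4. Efficiency

The largest value of $v_n(h_n)$ is $v_n(1)$. It cannot be lowered, even if the returns are known to be normal.

**Theorem 6.** *Let $c=1$ and $\limsup(c_n-1)\ell<\infty$. For each of the three parameters and every sequence of possibly randomized estimators $\hat\theta$,*
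$$\lim_{T\to\infty}\liminf_{n\to\infty}\ \sup\ \mathbb E\min\Big\{T,\frac{n(\hat\theta-\theta)^2}{V_\theta\,v_n(1)}\Big\}\ge1,$$
*where the supremum is over the normal laws satisfying assumptions 3 and 4. Equality holds for $\tilde\theta$, also if the non-normal laws of assumption 1 are added to the supremum.*

*Proof.* The upper bound for $\tilde\theta$ follows from theorem 5, which holds along every sequence of distributions. For the lower bound, see the Appendix. □

## 4. Numerical illustration

The table lists $\alpha$ and the leading-order worst-case variance factor for $d=n=384$, the sample size of the empirical study in Glombek (2014). The last column is the rate exponent of theorem 4 when there are twice as many assets as observations.

| $\kappa$ | $\alpha$ | $\alpha\log 384$ | $(1-\gamma)/2$ at $c=2$ |
|---|---|---|---|
| 2 | 0.46 | 2.8 | 0.39 |
| 5 | 1.43 | 8.5 | 0.29 |
| 10 | 3.02 | 18.0 | 0.22 |

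For comparison, that study has $1/(1-c)=2.55$ with 233 assets. The entries are values of the asymptotic formulas and do not measure finite-sample accuracy.

## 5. Conclusion

Under a bound on the condition number, asymptotically exact tests for the variance, the mean and the Sharpe ratio of the MP exist for every limit of $d/n$ in $(0,\infty)$, and they do not require normal returns. At $c=1$, the pole of $1/(1-c)$ gives way to a logarithm with an explicit minimax constant.

Three questions remain open. We have not shown efficiency at a fixed spectrum with $h_n>1$, nor optimal constants for $c>1$. Assumption 3 excludes pervasive factors with unequal loadings. Finally, the U-statistics have growing order, and we do not provide a fast algorithm for them.

## References

Akhiezer, N. I. (1990). *Elements of the theory of elliptic functions*, American Mathematical Society, Providence.

Bai, Z., Liu, H. & Wong, W.-K. (2009). Enhancement of the applicability of Markowitz's portfolio optimization by utilizing random matrix theory. *Math. Finance* **19**, 639–667.

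Bai, Z., Miao, B. & Yao, J. (2003). Convergence rates of spectral distributions of large sample covariance matrices. *SIAM J. Matrix Anal. Appl.* **25**, 105–127.

Bodnar, T., Dette, H., Parolya, N. & Thorsén, E. (2022). Sampling distributions of optimal portfolio weights and characteristics in small and large dimensions. *Random Matrices Theory Appl.* **11**, 2250008.

Bodnar, T., Dmytriv, S., Parolya, N. & Schmid, W. (2019). Tests for the weights of the global minimum variance portfolio in a high-dimensional setting. *IEEE Trans. Signal Process.* **67**, 4479–4493.

Bodnar, T., Hautsch, N., Okhrin, Y. & Parolya, N. (2024). Consistent estimation of the high-dimensional efficient frontier. arXiv:2409.15103.

Chen, X., Liu, L. & Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. *Ann. Statist.* **38**, 3487–3566.

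Gill, R. D. & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Glombek, K. (2014). Statistical inference for high-dimensional global minimum variance portfolios. *Scand. J. Stat.* **41**, 845–865.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

Hong, S., Li, W. & Pan, G. (2026). High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.

Kempf, A. & Memmel, C. (2006). Estimating the global minimum variance portfolio. *Schmalenbach Bus. Rev.* **58**, 332–348.

Kong, W. & Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Markowitz, H. (1952). Portfolio selection. *J. Finance* **7**, 77–91.

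Mingo, J. A. & Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* **262**, 2272–2288.

Pommerenke, C. (1959). On the derivative of a polynomial. *Michigan Math. J.* **6**, 373–375.

Robins, J., Li, L., Tchetgen, E. & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

Sinai, Ya. & Soshnikov, A. (1998). Central limit theorem for traces of large random symmetric matrices with independent matrix elements. *Bol. Soc. Brasil. Mat.* **29**, 1–24.

Wang, Q. & Lindsay, B. (2014). Variance estimation of a general U-statistic with application to cross-validation. *Statist. Sinica* **24**, 1117–1141.

## Appendix A: Proofs

### A1. Proof of proposition 1

**Lemma 7.** *Fix $k$. Let $W_1,\dots,W_k$ be products of chains, with $q$ chains and $J\prec1$ nodes in all. Suppose that $k=2$ or that $|Z_{ij}|\le3\exp(\sqrt\ell)$.*

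(a) *We have $|\mathbb E\prod_l\mathbb U[W_l]|\le(n^{-1/2+o(1)})^q$, uniformly in $q$.*

(b) *For bounded $q$,*
$$\mathbb E\prod_l\mathbb U[W_l]=\sum\prod\mathbb E\big(\mathbb U[\mathcal C]\,\mathbb U[\mathcal C']\big)+O(n^{-q/2-1/7}).$$
*The sum is over the partitions of the chains into pairs $\{\mathcal C,\mathcal C'\}$ such that no pair lies within one $W_l$.*

(c) *For two chains, $\mathbb E(\mathbb U[\mathcal C]\mathbb U[\mathcal C'])=O(1/n)$, and it vanishes if their orders differ. For a common order $j\ge2$, it equals, up to $O(n^{-8/7})$,*
$$n^{-j}[H_1,H_1'][H_j,H_j']\prod_{l<j}\operatorname{tr}(M_l^tM_l')$$
*plus the same expression with $\mathcal C'$ transposed. The bracket is the product $\xi^t\xi'$ of the attached vectors for two $E$-nodes, $1$ for two $e$-nodes, and $0$ otherwise.*

*Proof.* **Diagrams.** Group the nodes into *classes* according to the observation they use. Nodes of the same $W_l$ lie in different classes. A class with only one node makes the expectation vanish.

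An $e$-node has one coordinate index, or *slot*, and an $E$-node has two. Within each class, the moment-cumulant formula partitions the slots into *blocks*. Because the nodes are centred, every block has at least two slots, and no block consists of just the two slots of one node. By independence of the components, a block forces its indices to coincide. It contributes a cumulant, which is $1$ for a pair and $n^{o(1)}$ in general.

A choice of classes and blocks is a *diagram*. It defines a graph whose vertices are the blocks and whose edges are the $J-q$ links. No link is a loop, since neighbouring nodes lie in different classes. A *double link* is a connected component consisting of two blocks of size two joined by two links. Let $s_1$ be the number of links outside double links, let $s_2$ be the number of nodes in classes of size at least three, and put $s=s_1+s_2$.

**The value of a diagram.** A double link contributes at most $\|M\|_F\|M'\|_F\le n$. For the other components, we use the theorem of Mingo & Speicher (2012). It states that the index sum of a connected graph of $d\times d$ matrices is at most $d^{\mathfrak r}$ times the product of their operator norms. Here $\mathfrak r=1$ if the graph has no bridge, and otherwise $\mathfrak r$ is half the number of leaves in its tree of two-edge-connected components.

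We represent the cumulants as diagonal loops, and a vector $\xi$ as a pendant edge with matrix $\xi\mathbb 1^t/d$. The norm of this matrix is at most $d^{-1/2}$, which cancels the contribution of the new leaf. Every other leaf contains at least two links, because blocks have at least two slots. A bridgeless component other than a double link has at least three links. So a component with $b$ links that is not a double link contributes a power of $d$ of at most $b/3$.

There are at most $J/2-s_2/6$ classes, and at most $s_1+q$ blocks lie outside double links. The averaging in $\mathbb U$ contributes $n^{-J}(1+O(J^2/n))$. Hence the value of the diagram is at most
$$n^{-q/2-s/6}\,(n^{o(1)})^{s+q}.$$

**The number of diagrams.** Call a node *regular* if it is interior to its chain, its class has size two, and both its links belong to double links. At most $2q+2s$ nodes are not regular. Specify these nodes, their classes and the blocks in those classes. There are at most $(CJ^k)^{2q+2s}$ ways to do so.

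This determines the diagram, as we see by moving along each chain from the left. When we reach a regular node, the block at the preceding node identifies the partner of the incoming link. The other end of that partner shares a block with our node, which determines its class. The remaining two slots of the class form the other block.

Summing over $s$ proves (a). It also shows that, for bounded $q$, the diagrams with $s\ge1$ contribute $O(n^{-q/2-1/7})$.

**Diagrams with $s=0$.** All classes are now pairs. If two nodes form a class, the double links pair their neighbours as well. So whole chains are paired, in the same or in the opposite direction, and the sum factorizes over the pairs up to a factor $1+O(J^2/n)$. For order $j\ge2$, every block has size two, which gives the formula in (c). For order one, only cumulants up to order four occur, and the covariance is $O(1/n)$. Two chains of different orders leave a class of size one. This proves (b) and (c). □

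*Proof of proposition 1.* All statements are unchanged if constants are added to the polynomials. So let $\Phi(0,0)=0$ and $\tau=1$. By polarization, we may take $\Phi'=\Phi$.

Let $\Phi_1$ be the real part of the contribution of single chains to $\Phi$. Lemma 7(a) with $k=2$ gives
$$\|\mathbb U[\Phi-\Phi_1]\|_{L^2}\le n^{-1+o(1)},\qquad\|\mathbb U[\Phi^2-\Phi_1^2]\|_{L^2}\le n^{-3/2+o(1)}. \tag{5}$$
Together with lemma 7(c), this proves (i).

Truncate $Z_{ij}$ at $\exp(\sqrt\ell)$ and standardize it again. Call the result $Z'_{ij}$, and let $\mathbb U'$ be the corresponding operator. Since $k_0>4$, the norm $\|Z_{ij}-Z'_{ij}\|_{L^4}$ is negligible.

The proof of lemma 7 for $k=2$ also applies when one factor uses $Z$ and the other uses $Z'$, with joint cumulants in place of cumulants. These differ negligibly from the cumulants of $Z$, and each double link is still at most $n$. The normalized diagrams with $s=0$ therefore change negligibly. Expanding the square shows that $n^q\,\mathbb E|\mathbb U[W]-\mathbb U'[W]|^2$ is negligible for every product $W$ of $q\le2$ chains.

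It remains to treat $X=\sqrt n\,\mathbb U'[\Phi_1]$ and $Y=n\,\mathbb U'[\Phi_1^2]$. Put $v=\mathbb EX^2$. By lemma 7(b), each fixed moment of $X$ is that of $N(0,v)$ up to $O(n^{-1/8})$, which proves (iii). Up to the same error,
$$\mathbb EX^4=3v^2,\qquad \mathbb EX^2Y=2v^2,\qquad \mathbb EY^2=2v^2.$$
Since $\mathbb EY=0$, we obtain $\mathbb E(X^2-Y-v)^2=O(n^{-1/8})$, which proves (ii). □

### A2. Proof of proposition 2

On the unit circle, $s(s-r)(1-rs)=s^2|1-rs|^2$, so $|\psi|=1$ there. The integral around the slit $[0,r]$ equals $\pm2iI_0$. Thus $\psi$ is single-valued and zero-free off the slit, and it has boundary values $\psi_0e^{\pm i\vartheta}$ on the slit. By the maximum principle, $\psi_0<|\psi|<1$ in between.

The function $\Psi_m=\psi^m+(\psi_0^2/\psi)^m$ equals $2\psi_0^m\cos(m\vartheta)$ on both sides of the slit. It is therefore analytic in the whole disc, and its zeros are the simple zeros $\zeta_j$. The quotient $\Psi_m/B_m$ is zero-free. Its modulus lies within $1\pm\psi_0^{2m}$ on the circle, and hence on the disc. This gives (i). It also gives (ii), because $|\Psi_m'(\zeta_j)|=2m\psi_0^m|\vartheta'(\zeta_j)|$ and $|\vartheta'|\ge\pi/I_0$.

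For (iii), write $-\log B_m(z)=\sum_jg(\zeta_j)$ with $g(\zeta)=\log\{(1-z\zeta)/(z-\zeta)\}$. The function $g$ is non-negative and increasing, and $g(r)=O(1-z)$. Comparing the sum with an integral yields
$$-\log B_m(z)=\frac m\pi\int_0^\pi g(\vartheta^{-1}(t))\,dt+O(1-z).$$
Letting $m\to\infty$ and using (i) identifies the coefficient of $m$ as $-\log\psi(z)$.

The symmetry $s\mapsto1/s$ and the substitution $s=r\cos^2t+r^{-1}\sin^2t$ give
$$\int_r^1\frac{ds}{\sqrt{s(s-r)(1-rs)}}=\int_0^{\pi/2}\frac{dt}{\sqrt{r^2\cos^2t+\sin^2t}}=\frac{\pi}{2\,\mathrm{AGM}(1,r)},$$
where the last step is Gauss's formula. The first integrand equals $1/(1-r)$ at $s=1$. So (iv) follows from (iii) and $B_m(1/z)=1/B_m(z)$. □

### A3. Proof of proposition 3

We write $\sigma=\sigma_{\rm MP}$ and drop the index $m$ where possible. By assumption 4, $\sigma\asymp\sigma_{\rm EW}$.

**Expansion.** There is an orthogonal matrix $O$ with $OZ=(\varepsilon,\Omega^{-1/2}(x-\nu))$. Put $Oe=(e_0,e_x)$, and partition $F=O(E-ee^t)O^t$ in the same way. Under the substitution (2), $\Omega$ becomes $\Omega'=\Omega+\Omega^{1/2}F_{xx}\Omega^{1/2}$, and $\sigma_{xy}$ becomes $\Omega'\beta+g$ with $g=\sigma\Omega^{1/2}F_{x0}$. With $A'=I-\Omega'$, the identity $\Omega'p(A')=I-P(A')$ gives
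$$\begin{aligned}\Phi_{m,1}&=\sigma^2(1+F_{00})-g^tp(A')g+2\beta^tP(A')g+\beta^t\Omega'P(A')\beta,\\ \Phi_{m,2}&=\mu_{\rm MP}+\sigma e_0+(\nu+\Omega^{1/2}e_x)^t\{P(A')\beta-p(A')g\}.\end{aligned} \tag{6}$$
At $e=0$ and $E=0$, the errors are $\beta^t\Omega P(A)\beta$ and $\nu^tP(A)\beta$. By (1) and (4), they are $O(\sigma^2\Delta_m)$ and $O(\sigma\Delta_m)$.

Let $M(z)=\Omega(z-A)^{-1}$. For a polynomial $f$ and a contour around $[0,\delta]$, the resolvent expansion reads
$$\Omega^{1/2}f(A')\Omega^{1/2}=\sum_{j=0}^{\deg f}\frac{(-1)^j}{2\pi i}\oint f(z)M(z)\{F_{xx}M(z)\}^j\,dz. \tag{7}$$

**The contour.** Define
$$\mathcal K=[0,\delta]\cup\{z:\|M(z)\|_F^2\ge n\},\qquad\tau_m=\max_{\mathcal K}|p_m|\ge|p_m(0)|\ge\tfrac12 .$$
Since $\|M(z)\|<1/\rho$ for $|z|>\rho$, the compact set $\mathcal K$ lies in the disc $|z|\le\rho$. It is connected, because $\|M(z)\|_F$ increases as $z$ moves vertically to the real axis and then along it to $[0,\delta]$.

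Pommerenke (1959) proved that $\max_{\mathcal K}|f'|\le\frac{\mathrm e}{2}(\deg f)^2\max_{\mathcal K}|f|/\operatorname{cap}\mathcal K$ for connected compact sets, where cap is the logarithmic capacity. Here $\operatorname{cap}\mathcal K\ge\delta/4$. Iterating this bound in Taylor's formula shows that, for $\deg f\le L+2$,
$$|f(z)|\le C\max_{\mathcal K}|f|\qquad\text{if }\operatorname{dist}(z,\mathcal K)\le L^{-2}. \tag{8}$$
The same holds with $[0,\delta]$ in place of $\mathcal K$.

Take a square grid of mesh $L^{-2}/10$. As the contour, use the boundary of the union of the squares that meet $\mathcal K$ and their neighbours. Its length is $\prec1$. On it, $\|M\|\prec1$, $\|M\|_F^2\le n$ and $|p|+|P|\le C\tau_m$.

Now insert (7) into (6). Choosing $-ee^t$ in $q-1$ of the factors $F$ splits a term into $q$ chains, and there are at most $(L+2)^{q-1}$ such choices. The vectors $\Omega^{-1/2}\beta/\sigma$ and $\Omega^{-1/2}\nu$ are bounded. This proves (i).

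**The variance.** For $a_0,\dots,a_j\in[0,\delta]$, define the weighted divided difference
$$\langle f\rangle_j=\frac1{2\pi i}\oint f(z)\prod_{l=0}^j\frac{1-a_l}{z-a_l}\,dz,\qquad\text{and put}\qquad\mathcal E(f)=\sum_{j\ge0}c_n^{\,j}\,\mathbb E\langle f\rangle_j^2,$$
where the $a_l$ are drawn independently and uniformly from the eigenvalues of $A$.

By (5), only single chains matter. A chain of order at least two has ends of three types: an $E$-node whose vector points in the $\varepsilon$-direction, an $E$-node whose vector lies in the $x$-coordinates, or an $e$-node. Call these types $0$, $x$ and $e$. By lemma 7(c), chains with different unordered pairs of types are uncorrelated up to $O(n^{-8/7})$.

The pair $(0,0)$ arises only from $g^tp(A')g$, and the pair $(e,0)$ only from $e_x^t\Omega^{1/2}p(A')g$. Integrating the formula in lemma 7(c) over the contour, and discarding the variances of the other parts, gives for every unit vector $(b_1,b_2)$
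$$n\,\mathbb Var\,\mathbb U\big[b_1\Phi_{m,1}/\sigma^2+b_2\Phi_{m,2}/\sigma\big]\ge(2b_1^2+b_2^2)\,c_n\mathcal E(p)-O(\tau_m^2n^{-1/8}). \tag{9}$$
The term $j=0$ shows that $\mathcal E(p)\ge1/4$. So (ii) follows once we prove $\tau_m^2\prec\mathcal E(p)$.

Within distance $L^{-2}$ of $[0,\delta]$, we have $|p|\le C$ by (4) and (8). For any other $z\in\mathcal K$, put $\chi(a)=(1-a)/(z-a)$. Then $|\chi|\le L^2$ and $c_n\mathbb E|\chi|^2\ge1$. Newton's interpolation formula gives, for all $a_0,\dots,a_L$,
$$p(z)=\sum_{j=0}^L\frac{\langle p\rangle_j}{1-a_j}\prod_{l<j}\frac1{\chi(a_l)}.$$
Average this identity over independent $a_l$ with density $w=|\chi|^2/\mathbb E|\chi|^2$ relative to the uniform law. We have $\mathbb E|w/\chi|^2\le c_n$ and $\mathbb Ew^2\le c_nL^4$. The Cauchy–Schwarz inequality then yields
$$|p(z)|\le CL^2\sum_{j\le L}\big(c_n^{\,j}\,\mathbb E\langle p\rangle_j^2\big)^{1/2}\prec\mathcal E(p)^{1/2}.$$

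**Growth in $m$.** We have $\tau_m\prec1+\max_{\mathcal K}|P_m|$. For $|z-1|\ge L^{-2}$, this follows from $p=(1-P)/(1-z)$. Otherwise, use $P(1)=1$ and bound $P'$ between $z$ and $1$ by (8) and Pommerenke's inequality.

On $|z|\le\rho$, proposition 2 gives $|P_{m_0}|\le Cn^{\gamma_n/2}$ and $|P_m|\le C(1+|P_{m-1}|)$. This proves (iii). □

### A4. Proof of theorem 5

By the proof of theorem 4, it suffices to compute $\Gamma_m$ for $m=m^*$. Under the present hypothesis, $B_m(1/\rho)\asymp1$ for $m\le C\ell$, so $\Delta_{m_0}^2\asymp1/n$. Proposition 3(ii) then gives $m^*=m_0+O(\log\ell)$, and proposition 2(iv) applies.

**A norm inequality.** For $f=\sum_kf_kz^k$, put $\|f\|^2=\sum_k\rho^{2k}f_k^2$. Since $|B_m|=1$ on the unit circle, the Poisson formula gives
$$\|P\|=O(1),\qquad\|p\|^2=\frac{B_m(1/\rho)^{-2}-1}{\rho^2-1}=O(\ell), \tag{10}$$
where the quotient is read as $B_m'(1)$ if $\rho=1$.

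Given the $a_l$, let $G_l$ be independent with $P(G_l=i)=(1-a_l)a_l^i$ for $i\ge0$. Put $S_j=j+G_0+\dots+G_j$. Expanding the integrand at infinity shows that $\langle f\rangle_j=\mathbb E(f_{S_j}\mid a_0,a_1,\dots)$. The sequence $S_j$ is strictly increasing, and $S_j\ge j$. By Jensen's inequality,
$$\sum_j\rho^{2j}\langle f\rangle_j^2\le\|f\|^2\qquad\text{for every sequence }a_0,a_1,\dots \tag{11}$$

**Reduction.** Apply lemma 7(c) to (6) and (7), as in (9). A deterministic end vector $\xi$ contributes the factor $\|\xi\|^2$. It also changes the law of one $a_l$ to the weights $\xi_i^2/\|\xi\|^2$ in the eigenbasis of $A$.

Consequently, $n$ times the normalized variance of each term containing $P$ is at most $C\sum_jc_n^j\mathbb E\langle f\rangle_j^2+o(1)$. Here $f=P$ or $f=(1-z)P$, and at most two of the $a_l$ are reweighted. This bound includes order one, since a quadratic form in $Z_i$ has variance at most $C$ times its squared Frobenius norm. As $\langle f\rangle_j$ is symmetric in the $a_l$, (10) and (11) show that these sums are $O(1)$.

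Under normality, the terms of $\Phi_{m,1}/\sigma^2$ and $\Phi_{m,2}/\sigma$ that do not contain $P$ have covariance matrix
$$\frac1n\operatorname{diag}\Big(2+2c_n\mathcal E(p),\ \ 1+c_n\mathcal E(p)+\nu^t\Omega^{-1}\nu\,\mathcal E'(p)\Big)+o(1/n),$$
where $\mathcal E'$ is $\mathcal E$ with $a_0$ reweighted. Without normality, only the chains of order one change, and they alter the matrix by $O(1/n)$.

If $c=1$, then $v_n(h_n)\to\infty$, so contributions of order $1/n$ are irrelevant. In view of (1) and the delta method, it remains to show that
$$\mathcal E'(p)\sim v_n(h_n)\quad\text{for every law of }a_0, \tag{12}$$
and that the sums involving $P$ are $o(1)$ if $c<1$. Passing to subsequences, we may assume that $h_n\to h$ and that one of the following cases occurs.

**Case 1: $(1-c_n)\ell\to\infty$.** Here $\rho=1$. On $|z|=(1+\delta)/2$, proposition 2(i) gives $|P|\le Cn^{-\eta}$ for some $\eta>0$. Since $\langle1/(1-z)\rangle_j=1$, the quantities $\langle p\rangle_j-1$, $\langle P\rangle_j$ and $\langle(1-z)P\rangle_j$ are $O(C^jn^{-\eta})$. For a small $\eta'>0$, they are therefore uniformly $O(n^{-\eta/2})$ when $j\le\eta'\ell$.

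By (11), the indices $j>\eta'\ell$ contribute at most $c_n^{\eta'\ell}\|f\|^2$. This is $o(1/(1-c_n))$ for $f=p$, and $o(1)$ for the other two polynomials. Since $v_n(h_n)\sim1/(1-c_n)$, both claims follow.

**Case 2: $(c_n-1)\ell\to t_0\in\mathbb R$.** Let $t_+=\max(t_0,0)$. Let $g_n(t)$ be $\rho^k$ times the $k$th coefficient of $p$, where $k=\lfloor t\ell\rfloor$. For $s>t_+/2$, proposition 2(iv) gives
$$\int_0^\infty g_n(t)e^{-st}dt=\frac{1-e^{-s/\ell}}{s}\,p(\rho e^{-s/\ell})\longrightarrow\int_0^\alpha e^{t_+t/2}e^{-st}dt .$$
By (10), we also have $\int g_n^2\to\int_0^\alpha e^{t_+t}dt$. Weak convergence and convergence of the norms imply that $g_n\to e^{t_+t/2}1_{[0,\alpha]}$ in $L^2$. In other words, $\|p-p^\circ\|^2=o(\ell)$ for $p^\circ=\sum_{k\le\alpha\ell}z^k$. By (11), we may replace $p$ by $p^\circ$ in (12).

Now $\langle p^\circ\rangle_j=P(S_j\le\alpha\ell\mid a_0,a_1,\dots)$, which vanishes for $j>\alpha\ell$. Unconditionally, the increments of $S_j$ are i.i.d. with mean $h_n$ and bounded variance. If $j/\ell\to t$, Chebyshev's inequality shows that $\mathbb E\langle p^\circ\rangle_j^2$ tends to one for $t<\alpha/h$ and to zero for $t>\alpha/h$. Hence both sides of (12), divided by $\ell$, tend to $\int_0^{\alpha/h}e^{t_0t}dt$. □

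### A5. Proof of the lower bound in theorem 6

We construct a prior under which the responses are exactly normal given the regressors. Fix $\delta'\in(0,\delta)$, a small $\eta>0$ and a large $S$. In this proof, $\rho=\sqrt{c_n}$, $r=\delta'/\rho$, $m=m_0$ and $B=B_m$. Put
$$a_j=\rho\zeta_j\in(0,\delta'),\qquad t_j=\frac{(1-a_j)(c_n-a_j)}{a_j}\ge\frac1C,\qquad v=\frac{B(1/\rho)^{-2}-1}{c_n-1}.$$
All formulas are understood by continuity at $c_n=1$. By proposition 2(iv), $v\to\infty$ and $v\le(1+o(1))v_n(1)$. Moreover, $\liminf v/v_n(1)$ tends to one as $\delta'\uparrow\delta$.

**Step 1: the perturbation.** Write $\lambda=1+c_n-\rho(z+1/z)$ and define
$$D(\lambda)=\frac{B(z)-1/B(z)}{z-1/z}.$$
The right-hand side is invariant under $z\mapsto1/z$ and regular at $z=\pm1$. So $D$ is rational in $\lambda$, vanishes at infinity, and has simple poles at the points $-t_j$. Computing the residues gives
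$$D(\lambda)=D(0)+\sum_{j=1}^m\frac{w_j\lambda}{t_j+\lambda},\qquad w_j=\frac{-c_n}{(1-a_j)(c_n-a_j)B'(\zeta_j)}.$$
By proposition 2(ii), $|w_j|\le C\sqrt n/m$. Setting $z=1/\rho$ gives $D(0)=\rho B(1/\rho)v$.

Let $\Pi$ be the Marčenko–Pastur law associated with $ZZ^t/n$, where $Z$ is now a standard normal $n\times(d-1)$ matrix. It has an atom of mass $(1-c_n)_+$ at zero. Its continuous part is the image of the density $|1-z^2|^2/(2|1-z/\rho|^2)$ relative to the uniform law on the unit circle.

The integral of $D^2$ against the continuous part is thus the circle average of $(1-\operatorname{Re}B^2)/|1-z/\rho|^2$. By the Poisson formula, it equals $c_nB(1/\rho)^2v$ if $c_n\ge1$, and $c_nv$ if $c_n<1$. Adding the atom, we obtain in both cases
$$\mathcal I:=\int D^2d\Pi=c_nB(1/\rho)^2v\to\infty,\qquad D(0)^2/\mathcal I=v. \tag{13}$$

On the annulus $\big||z|-1\big|\le\epsilon$, we have $|B|^{\pm1}\le n^{C\epsilon}$. By the maximum principle and Cauchy's estimate, there is an $\epsilon'>0$ such that, for large $n$,
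$$|D|+|D'|\le n^{1/100}\quad\text{on }[0,4+\epsilon']. \tag{14}$$

**Step 2: the prior.** Put $t_{m+j}=t_j$. Define $f\in\mathbb R^{2m}$ by $f_j=\sqrt{\eta/m}$ and $f_{m+j}=0$ for $j\le m$. Given a $(d-1)\times2m$ matrix $W$, let $x$ have the density
$$\mathcal N(W)^{-1}\exp\big(-\tfrac12\|x\|^2-\tfrac12\|W^tx-f\|^2\big).$$
This is the normal law with $\Omega=(I+WW^t)^{-1}$ and $\nu=\Omega Wf$. In particular, $\nu^t\Omega^{-1}\nu\le\eta$.

Give $W$, with columns $W_j$, the prior density proportional to $\mathcal N(W)^n\exp(-\frac n2\sum_jt_j\|W_j\|^2)$. It is proper because $\mathcal N$ is bounded. Let $X$ be the $n\times(d-1)$ matrix of regressors, and put
$$G=XX^t/n,\qquad C_j=(nt_jI+X^tX)^{-1},\qquad H_j=G(t_jI+G)^{-1}.$$
The normalizing constants cancel in the joint density of $W$ and $X$. Given $X$, the columns of $W$ are therefore independent, with
$$W_j\sim N(f_jC_jX^t\mathbb 1,\ C_j),\qquad XW_j\sim N(f_jH_j\mathbb 1,\ H_j). \tag{15}$$

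Let $\phi_0=S/\sqrt{n\mathcal I}$. Draw $\phi$ independently from the density $\phi_0^{-1}\cos^2(\pi\phi/(2\phi_0))$ on $[-\phi_0,\phi_0]$, whose Fisher information is $\pi^2/\phi_0^2$. Set $\beta=Wb$, with one of the following two choices.

- *For the mean and the Sharpe ratio,* take $\sigma_{\rm MP}=1$, $\mu_{\rm MP}=\phi D(0)$, $b_j=\phi w_j/f_j$ and $b_{m+j}^2=\eta/m-b_j^2$.
- *For the variance,* take $\mu_{\rm MP}=0$, $\sigma^2_{\rm MP}=1+\phi D(0)$, $b_j=0$ and $b_{m+j}^2=\eta/m+\phi w_j$.

Since $\sqrt n\phi_0\to0$ and $\phi_0D(0)\to0$, both choices are possible for large $n$, and $\|b\|^2\le2\eta$. Put $H=I+(\eta/m)\sum_{j\le m}H_j$. By (15), the response vector has, given $X$ and $\phi$, the law
$$N\big(\phi D(G)\mathbb 1,\ H\big)\qquad\text{or}\qquad N\big(0,\ H+\phi D(G)\big), \tag{16}$$
respectively.

**Step 3: the spectrum of $G$.** Given $W$, we can write $X=Z\Omega^{1/2}+\mathbb 1\nu^t$. Hence $X-Z$ has rank at most $2m$, and $\|X\|\le\|Z\|+\sqrt{n\eta}$. For small $\eta$, the spectrum of $G$ lies in $[0,4+\epsilon']$ with probability tending to one.

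Bai *et al.* (2003) show that the Kolmogorov distance between the spectral distribution of $ZZ^t/n$ and $\Pi$ is $O_P(n^{-1/8})$, also when $c_n\to1$. By the rank bound, the same is true for $G$. Together with (14), this yields
$$\operatorname{tr}D(G)^2=n\mathcal I(1+o_P(1)). \tag{17}$$

The Marčenko–Pastur equation gives $\int(t_j+\lambda)^{-1}d\Pi=a_j/(c_n-a_j)$. So, uniformly in $j$,
$$\operatorname{tr}C_j=\frac{c_n-1}{t_j}+\frac1n\operatorname{tr}(t_jI+G)^{-1}=\frac{a_j}{1-a_j}+o_P(1).$$
By (15), the conditional mean of $W$ has squared Frobenius norm at most $C\eta$. The Gram matrix of the centred columns is $\operatorname{diag}(\operatorname{tr}C_j)+O_P(m/\sqrt n)$, since each entry has conditional variance $O(1/n)$. Therefore
$$\|W\|\le\sqrt{\delta'/(1-\delta')}+C\sqrt\eta+o_P(1).$$
For small $\eta$, this is below $\sqrt{\kappa-1}$ with probability tending to one, and then assumption 3 holds. Assumption 4 holds by (1), because $\beta^t\Omega\beta\le2\eta$ and $\nu^t\Omega^{-1}\nu\le\eta$.

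**Step 4: the information.** In the second model of (16), the Fisher information for $\phi$ is at most $(\frac12+o(1))\operatorname{tr}D(G)^2$. In the first model, it is at most $\|D(G)\mathbb 1\|^2$, which we now bound.

Integrating out $W$ shows that the density of $X$ is the product of a function invariant under left orthogonal transformations and
$$\exp\big(-\tfrac12\mathbb 1^tk(G)\mathbb 1\big),\qquad k(\lambda)=\sum_j\frac{f_j^2t_j}{t_j+\lambda}\in[0,\eta].$$
Let $O$ be an independent Haar orthogonal matrix, and put $X_0=O^tX$. Express $\xi=O^t\mathbb 1/\sqrt n$ in an eigenbasis of $X_0X_0^t$. Given $X_0$, it has a density proportional to $\exp(-\frac12\sum_ik_i\xi_i^2)$ on the unit sphere, with $0\le k_i\le n\eta$.

Integration by parts on the sphere, applied to the function $\xi_i^2$, gives
$$1=\mathbb E\Big[\xi_i^2\Big(n+k_i-\sum_lk_l\xi_l^2\Big)\,\Big|\,X_0\Big]\ge n(1-\eta)\,\mathbb E(\xi_i^2\mid X_0).$$
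Hence $\mathbb E(\|D(G)\mathbb 1\|^2\mid X_0)\le\operatorname{tr}D(G)^2/(1-\eta)$.

**Step 5: conclusion.** In both models, the target $\theta$ is affine in $\phi$ with slope $D(0)$. The van Trees inequality (Gill & Levit (1995)) bounds the Bayes risk from below by the squared slope divided by the sum of the prior information and the average Fisher information. Apply it given $X$, and then use Jensen's inequality given $X_0$.

In the first model $V_\theta\le1+\eta+o(1)$, and in the second $V_\theta\to2$. With (13) and (17), every estimator therefore satisfies
$$\liminf_{n\to\infty}\ \mathbb E\,\frac{n(\hat\theta-\theta)^2}{V_\theta\,v}\ \ge\ \frac{1}{(1+\eta)\{(1-\eta)^{-1}+2\pi^2/S^2\}} .$$

Apply this bound to $\hat\theta$ projected onto the range of $\theta$, an interval of length $2S\sqrt{v/n}$. The projection does not increase the error, and it makes the normalized loss at most $4S^2$. The parameters that violate assumption 3 thus contribute $o(1)$, and truncation of the loss at $T\ge5S^2$ has no effect. Letting $S\to\infty$, $\eta\to0$ and $\delta'\uparrow\delta$ completes the proof. □
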